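\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Regret Matching Avoids the Saddles\\ of Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Viossat and Zapechelnyuk proved that the limit sets of potential based no-regret dynamics are internally chain transitive for continuous fictitious play. This excludes no Nash equilibrium, however unstable. We sharpen their theorem for regret matching and all $l_p$-norm strategies with $p\ge2$. In a bimatrix game with rational payoffs, the empirical frequencies almost surely do not converge to a saddle of fictitious play that satisfies a generic rank condition. In Shapley's game they converge to the Shapley polygon with probability one.
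\end{abstract}

\section{Introduction}

Under \emph{regret matching} \cite{HM00}, a player draws each action with probability proportional to her positive regret for not having always used it. The rule belongs to the family of $l_p$-norm strategies, which are standard examples of potential based no-regret strategies \cite{HM01}. Viossat and Zapechelnyuk \cite{VZ} showed that when two players use potential based strategies, the limit set of their empirical frequencies is almost surely internally chain transitive (ICT) for continuous fictitious play. The same conclusion holds for time averages of the replicator dynamics \cite{HSV} and of regularized learning \cite{MS}.

These theorems do not say which ICT sets occur. In particular, every Nash equilibrium is an ICT set. For Shapley's game \cite{Shapley}, the analysis in \cite{VZ} leaves two possibilities, the equilibrium and the Shapley polygon, while the study of Jafari et al.\ \cite{Jafari} reports cycling.

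In this paper we remove a class of equilibria from the possible limit sets. Near a regular mixed equilibrium $x^*$, fictitious play induces an autonomous dynamics on the cumulative deviations $t(x(t)-x^*)$. We call $x^*$ a \emph{saddle} if this dynamics has no bounded complete orbit other than zero. Suppose that payoffs are rational and that the players use $l_p$-norm strategies with $p\ge2$. We prove that every saddle satisfying a generic rank condition has a neighborhood which the empirical frequencies almost surely leave infinitely often. There is no restriction on the size of the game or of the support. The result applies to Shapley's game and decides between the two possibilities above.

Nonconvergence to unstable points is classical for stochastic approximations of a smooth vector field \cite{Pemantle}, such as stochastic fictitious play with a fixed noise level \cite{BH}. Those results need a linearization and a lower bound on the noise. Here the limiting dynamics is discontinuous at the equilibrium, and a player does not randomize at all when only one of her regrets is positive. The instability theorems for no-regret learning in \cite{Flokas,Giannou,MPS} concern the current mixed actions. They do not rule out convergence of empirical frequencies, which does occur in zero-sum games. The recent convergence theorems for regret matching in \cite{Anag,Lin} concern potential games and expected payoffs.

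Our starting point is that the cumulative regrets form a Markov chain with an explicit invariant measure. This is an exact discrete counterpart of the volume preservation known for the replicator dynamics \cite{EA} and for regularized learning in continuous time \cite{Flokas}. An incompressible drift, however strong, cannot confine a nondegenerate diffusion \cite{BKNR,INRZ}, and we prove a statement of this kind for the regret chain. We borrow the use of level sets from De Giorgi \cite{DG} and the logarithmic estimate from Moser \cite{Moser}. As in H\"ormander's theory \cite{Horm}, the drift supplies the directions in which there is no noise.

Section \ref{s:prelim} fixes the model. Section \ref{s:main} defines saddles, states the theorem, and discusses its applications and limits. The longer proofs are in the Appendix.

\section{Preliminaries}\label{s:prelim}

Let $\Gamma=(A_i,u_i)_{i=1,2}$ be a finite two-player game. We identify actions with vertices of $\Delta(A_i)$ and extend payoffs bilinearly to $\R^{A_1}\times\R^{A_2}$. In period $t=1,2,\dots$ the players choose a profile $a(t)$. The \emph{beliefs} $x(t)=(x_1(t),x_2(t))$ and the \emph{regrets} are
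\[
x_i(t)=\frac1t\sum_{s\le t}a_i(s),\qquad
R_{i,k}(t)=\frac1t\sum_{s\le t}\big[u_i(k,a_{-i}(s))-u_i(a(s))\big].
\]
Fix exponents $p_1,p_2\in[2,\infty)$. In the \emph{$l_p$-norm dynamics}, the players draw their actions independently given the past. If player $i$ has a positive regret, she chooses $k$ in period $t+1$ with probability proportional to $[R_{i,k}(t)]_+^{p_i-1}$. Otherwise she plays a fixed action. The first move is arbitrary. Regret matching is the case $p_1=p_2=2$.

Two known facts will be used \cite[Remark 1 and Corollary 1]{VZ}. Once $\max_kR_{i,k}(t)$ is positive, it stays positive. Moreover, it converges to zero almost surely.

\emph{Continuous fictitious play} (CFP) is the differential inclusion $\dot x\in(BR(x)-x)/t$, where $BR$ is the mixed best-reply correspondence. For the definition of its ICT sets we refer to \cite{BHS,VZ}. We need only the following properties of an ICT set $\mathcal L$ \cite{BHS}. It is nonempty and compact. It is invariant: each of its points lies on a solution defined for all $t>0$ and contained in $\mathcal L$. Finally, no proper subset of $\mathcal L$ is an attractor of CFP restricted to $\mathcal L$.

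The $l_p$-norm dynamics belong to the class covered by \cite[Theorem 1]{VZ}, which gives the following.

\begin{thmA}[Viossat and Zapechelnyuk]
The limit set of the beliefs is almost surely ICT for CFP.
\end{thmA}

\section{Saddles and no-regret dynamics}\label{s:main}

\subsection{Fictitious play near a mixed equilibrium}

Let $x^*$ be a Nash equilibrium with support $S=S_1\times S_2$. It is \emph{regular} if $|S_1|=|S_2|=m$, no action outside $S_i$ is a best reply to $x^*_{-i}$, and the only $v\in\R^{S_{-i}}$ for which $u_i(\cdot,v)$ is constant on $S_i$ are the multiples of $x^*_{-i}$. In almost every game all equilibria are regular \cite{Harsanyi}. From now on, $x^*$ is regular and $m\ge2$.

Let $\Xi_i\subset\R^{S_i}$ be the space of vectors with coordinate sum zero. If $x(t)$ is a solution of CFP close to $x^*$ and supported on $S$, then $\xi(t)=t(x(t)-x^*)$ solves the \emph{tangent dynamics} on $\Xi_1\times\Xi_2$:
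\begin{equation}\label{tan}
\dot\xi_i=q_i-x_i^*,\qquad q_i\in\operatorname*{argmax}_{q\in\Delta(S_i)}u_i(q,\xi_{-i}),\qquad i=1,2.
\end{equation}
The right-hand side is bounded, convex valued and upper semicontinuous. Hence forward solutions exist from every point, and locally uniform limits of solutions are solutions. If $\xi(t)$ is a solution, so is $\xi(\lambda t)/\lambda$ for every $\lambda>0$.

We call $x^*$ a \emph{saddle} if the only bounded solution of \eqref{tan} defined on all of $\R$ is $\xi\equiv0$.

Let $B_i$ be the restriction of the bilinear form $u_i$ to $\Xi_1\times\Xi_2$. By regularity, it is nonsingular.

\begin{prop}\label{p:saddle}
(i) If $B_1=\alpha B_2$ with $\alpha>0$, that is, if the game restricted to $S$ is a weighted potential game, then $x^*$ is a saddle.

(ii) If $B_1=-\alpha B_2$ with $\alpha>0$, then $x^*$ is not a saddle.

(iii) Saddles persist under small changes of the payoffs.
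\end{prop}

\begin{proof}
Put $\mu_i=\max_{k\in S_i}u_i(k-x_i^*,\xi_{-i})$. By regularity, $\mu_i>0$ unless $\xi_{-i}=0$.

In case (i), $\frac{d}{dt}B_1(\xi_1,\xi_2)=\mu_1+\alpha\mu_2$. Along a bounded solution on $\R$, the right-hand side is integrable and Lipschitz. So $\xi\to0$ at $\pm\infty$, the integral is zero, and $\xi\equiv0$.

In case (ii), $\dot\mu_i=B_i(q_1-x_1^*,q_2-x_2^*)$ almost everywhere, so $\mu_1+\alpha\mu_2$ is constant. A limit of forward time shifts of a nonzero solution is then a bounded nonzero solution on $\R$.

For (iii), a regular equilibrium persists with the same support. Suppose that a sequence of games converging to $\Gamma$ has bounded nonzero solutions on $\R$. Rescale and shift them so that $\sup|\xi|=1$ and $|\xi(0)|\ge1/2$. A limit of these solutions shows that $x^*$ is not a saddle.
\end{proof}

\subsection{The regret chain preserves a measure}

Assume that payoffs are rational. Multiplying them by a positive constant changes neither dynamics, so we take them to be integers. For $a\in S$ and $y\in\R^{S_1}\times\R^{S_2}=\R^{2m}$, put
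\[
(r_a)_{i,k}=u_i(k,a_{-i})-u_i(a),\qquad
c_i(y)=\Big(\sum_{k\in S_i}[y_{i,k}]_+^{p_i}\Big)^{1/p_i},
\]
\[
\omega_a(y)=[y_{1,a_1}]_+^{p_1-1}\,[y_{2,a_2}]_+^{p_2-1},\qquad
W(y)=\sum_{a\in S}\omega_a(y).
\]
Let $c=\max(c_1,c_2)$ and $\Omega=\{y:c_1(y)>0,\ c_2(y)>0\}$. Let $V$ be the span of the vectors $r_a$, and let $d=\dim V$. The integer combinations of the $r_a$ form a lattice $\Lambda$ in $V$.

The \emph{regret chain} $X(t)$ starts at an integer point of $\Omega$ and moves from $y$ to $y+r_a$ with probability $\omega_a(y)/W(y)$. It describes the cumulative regrets $tR_{i,k}(t)$, $k\in S_i$, as long as no action outside the supports has positive regret. We write $b(y)=\sum_a\omega_a(y)r_a$.

\begin{lem}\label{l:inv}
(i) $\omega_a(y+sr_a)=\omega_a(y)$ for all $y$ and all $s\in\R$. Consequently the chain stays in $\Omega$, and $W$ is an invariant measure for it.

(ii) On $\Omega$, the variable $\nabla c_i(y)\cdot r_a$ has mean zero, even conditionally on $a_{-i}$. In particular, $\nabla c_i\cdot b=0$.
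\end{lem}

\begin{proof}
The coordinates $(i,a_i)$ of $r_a$ vanish, which gives the identity in (i). If each point carries mass $W$, the mass arriving at $y$ is therefore $\sum_a\omega_a(y-r_a)=W(y)$.

Part (ii) is the orthogonality relation of \cite{HM01}. The gradient of $c_i$ is proportional to the mixed action $q_i$ of player $i$, and $\sum_{k,j}q_{i,k}q_{i,j}[u_i(k,a_{-i})-u_i(j,a_{-i})]=0$.
\end{proof}

The field $b$ preserves $c_1$ and $c_2$, and it is bounded and Lipschitz where they are bounded. It thus generates a flow $(\Phi_s)_{s\in\R}$ on $\Omega$. Up to a time change, this is the continuous-time dynamics of \cite{HM03}.

We call $x^*$ \emph{nondegenerate} if, for every nonempty compact $\Phi$-invariant set $\mathcal K\subset V\cap\Omega$,
\[
\{r_a:\ \omega_a(y)>0\text{ for some }y\in\mathcal K\}\quad\text{spans }V.
\]
This definition makes sense for real payoffs as well. The next result, proved in Appendix A.3, shows that it is a mild condition.

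\begin{prop}\label{p:gen}
If $m=2$, then $x^*$ is nondegenerate. In all games of a given size outside a proper algebraic subset, every equilibrium that is not pure is regular and nondegenerate, for all $p_1,p_2\ge2$.
\end{prop}

\subsection{The beliefs avoid saddles}

\begin{thm}\label{main}
Consider an $l_p$-norm dynamics with $p_1,p_2\ge2$ in a bimatrix game with rational payoffs. Every nondegenerate saddle has a neighborhood $U$ such that, almost surely, $x(t)\notin U$ for infinitely many $t$.

Consequently, the limit set of the beliefs is almost surely an ICT set of CFP that is not a nondegenerate saddle.
\end{thm}

The ICT property is Theorem A; the exclusion of saddles is what we add. If the beliefs stay close to $x^*$, then $|X(t)|/t$ stays small. The following two propositions show that this has probability zero. Both hold for every initial state of the chain.

\begin{prop}\label{p:outer}
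If $x^*$ is a saddle, there is a constant $T\ge1$, independent of the initial state, such that almost surely either $\limsup|X(t)|/t\ge1/(4T)$, or
\[
|X(t)|\le\max\{2Tc(X(t)),\,t^{1/4}\}\quad\text{for all large }t.
\]
\end{prop}

\begin{prop}\label{p:inner}
If $x^*$ is a nondegenerate saddle and $M\ge1$, then almost surely
\[
|X(t)|>\max\{Mc(X(t)),\,t^{1/4}\}\quad\text{for infinitely many }t.
\]
\end{prop}

Proposition \ref{p:outer} is a comparison with fictitious play. When $|X|$ is much larger than $c(X)$, the chain follows the tangent dynamics, which has no bounded orbit to hold it.

Proposition \ref{p:inner} deals with the region where $|X|$ and $c(X)$ have the same order $\rho$. There the chain follows $\Phi$, about whose bounded orbits we know very little. The drift crosses this region in about $\rho$ periods, whereas the noise needs about $\rho^2$. Using Lemma \ref{l:inv}, we show that the noise still carries the chain out, with a probability bounded below independently of $\rho$. The proofs are in Appendices A.1 and A.2.

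\subsection{Applications of Theorem \ref{main} and comments}

\noindent\textbf{(a)} In Shapley's game, $A_1=A_2=\Z/3\Z$, and $u_i(a)$ is $1$ if $a_{-i}=a_i+1$ and $0$ otherwise. The unique equilibrium is uniform. Appendix A.4 shows that it is a nondegenerate saddle and derives the following.

\begin{cor}\label{c:shapley}
In Shapley's game, under every $l_p$-norm dynamics with $p_1,p_2\ge2$, the limit set of the beliefs is almost surely the Shapley polygon. The sum of the average payoffs converges almost surely to $1$, whereas its equilibrium value is $2/3$.
\end{cor}

By Propositions \ref{p:saddle}(iii) and \ref{p:gen}, convergence to equilibrium also has probability zero in all sufficiently close rational games outside a proper algebraic subset.

\medskip\noindent\textbf{(b)} If $m=2$, the forms $B_1$ and $B_2$ are proportional. So $x^*$ is a nondegenerate saddle exactly when the game restricted to $S$ is of coordination type rather than of Matching Pennies type. In a rational game such an equilibrium is almost surely not the limit, whatever the remaining payoffs are.

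\medskip\noindent\textbf{(c)} For larger supports, Proposition \ref{p:saddle} gives open sets of games with saddles. It suffices that the restriction to $S$ be close to a weighted potential game with a regular completely mixed equilibrium. Neither the restriction nor the whole game needs to have a potential.

\medskip\noindent\textbf{(d)} The saddle assumption cannot be dropped. The equilibrium of Matching Pennies is regular and nondegenerate, and the beliefs converge to it.

\medskip\noindent\textbf{(e)} Sampling is essential. Theorem A also holds for the expected dynamics, in which mixed profiles replace realized ones \cite[Section 5]{VZ}, but Theorem \ref{main} does not. In Shapley's game, take $p_1=p_2$ and a diagonal first move. Both players then always use the same mixed action $q$ and earn $(1-|q|^2)/2\le1/3$. Since regrets vanish, $\limsup\max_kx_{i,k}(t)\le1/3$, so the beliefs converge to the saddle. Thus Theorem \ref{main} cannot follow merely from the fact that the players choose approximate best replies.

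\medskip\noindent\textbf{(f)} Our proof uses that $\Lambda$ is discrete. We do not know whether rationality or nondegeneracy can be removed. The theorem also makes no claim about unstable cycles, or about unstable equilibria whose tangent dynamics has bounded nonzero orbits.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on the game, the exponents, $M$, and fixed auxiliary sets and functions. They never depend on the initial state of the chain.

We use the following coordinates on $\R^{2m}$. By regularity, there is a unique $\xi_{-i}(y)\in\Xi_{-i}$ such that
\begin{equation}\label{xi}
y_{i,k}-u_i(k,\xi_{-i}(y))\quad\text{does not depend on }k\in S_i.
\end{equation}
Put $\zeta_i(y)=-x_i^*\cdot y_i$. Then $y\mapsto(\xi(y),\zeta(y))$ is a linear isomorphism onto $\Xi_1\times\Xi_2\times\R^2$, and
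\begin{equation}\label{coord}
\xi_i(r_a)=a_i-x_i^*,\qquad \zeta_i(r_a)=B_i(a_1-x_1^*,a_2-x_2^*).
\end{equation}

\subsection{Proof of Proposition \ref{p:outer} and of Theorem \ref{main}}

\begin{lem}\label{l:slow}
From every initial state, for all $\ell\ge1$ and $\lambda>0$,
\[
\Pr\Big[\max_{s\le\ell}|c_i(X(s))-c_i(X(0))|\ge\lambda\sqrt\ell\,\Big]\le Ce^{-\gamma\lambda^2}.
\]
\end{lem}

\begin{proof}
The function $H=(c_i^{p_i}+\ell^{p_i/2})^{1/p_i}$ differs from $c_i$ by at most $\sqrt\ell$. Its gradient is bounded, proportional to $\nabla c_i$, and $C\ell^{-1/2}$-Lipschitz, because $p_i\ge2$. By Lemma \ref{l:inv}(ii), $H(X(s))$ is a martingale with bounded increments plus a drift of size at most $C\ell^{-1/2}$ per period. Apply the maximal Azuma--Hoeffding inequality.
\end{proof}

\begin{lem}\label{l:double}
If $x^*$ is a saddle, there is $T\ge1$ such that the following holds on every possible path of the chain. If $\rho=|X(t)|$, $t\ge T\rho$, and $c(X(s))\le\rho/T$ whenever $|s-t|\le T\rho$, then $|X(s)|\ge2\rho$ for some such $s$.
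\end{lem}

\begin{proof}
Otherwise take a counterexample $(X_n,t_n,\rho_n)$ for each $T=n$. Since $c\ge1$ on integer points of $\Omega$, we have $\rho_n\ge n$. Interpolate linearly and put $Y_n(s)=X_n(t_n+s\rho_n)/\rho_n$. These paths are uniformly Lipschitz. A subsequence converges locally uniformly to a path $Y$ on $\R$ with $|Y|\le2$, $|Y(0)|=1$ and $\max_kY_{i,k}\equiv0$.

By \eqref{coord}, $q_i:=x_i^*+\frac{d}{ds}\xi_i(Y)$ lies in $\Delta(S_i)$ almost everywhere. If $Y_{i,k}(s)<0$, then for large $n$ action $k$ is not played at rescaled times near $s$. So $q_i$ is supported on the maximizers of $Y_{i,k}$, which by \eqref{xi} are the best replies to $\xi_{-i}(Y)$. Hence $\xi(Y)$ is a bounded solution of \eqref{tan}, and it must vanish. Then each $Y_i(0)$ is a constant vector with maximum zero, contradicting $|Y(0)|=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:outer}]
Take $T$ from Lemma \ref{l:double}. By Lemma \ref{l:slow} and the Borel--Cantelli lemma, almost surely the following holds for all large $s$:
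\begin{equation}\label{osc}
\text{for all integers }\ell\ge s^{1/5},\ c(X)\text{ oscillates by at most }\ell^{3/4}\text{ on }[s,s+\ell].
\end{equation}
Take such a path with $|X(s)|\le s/(4T)$ for all large $s$. Suppose that $|X(t)|>\max\{2Tc(X(t)),t^{1/4}\}$ for some sufficiently large $t$. Starting from $t_0=t$, we construct times $t_n$ such that, with $\rho_n=|X(t_n)|$,
\[
t_n\in[t/2,2t],\quad |t_n-t|\le T\rho_n,\quad c(X(t_n))\le\frac{\rho_n}{2T},\quad \rho_n\ge2^nt^{1/4}.
\]
Given $t_n$, the window $|s-t_n|\le T\rho_n$ lies in $[t/4,4t]$, because $T\rho_n\le t_n/4$. By \eqref{osc}, $c(X)\le\rho_n/T$ on this window. Lemma \ref{l:double} gives a time $t_{n+1}$ in the window with $\rho_{n+1}\ge2\rho_n$. Then $c(X(t_{n+1}))\le\rho_{n+1}/(2T)$ and
\[
|t_{n+1}-t|\le2T\rho_n\le T\rho_{n+1}\le t_{n+1}/4,
\]
so $t_{n+1}\in[t/2,2t]$. The construction never stops, which is impossible since $X$ is bounded on $[t/2,2t]$.
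\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{p:outer} and \ref{p:inner}, with $M=2T$, show that from every initial state
\begin{equation}\label{linear}
\limsup|X(t)|/t\ge1/(4T)\quad\text{almost surely.}
\end{equation}
Let $U$ be a ball of small radius $\eps$ around $x^*$, and consider the event that $x(t)\in U$ for all large $t$. On this event neither player keeps to a fixed action, so both maximal regrets are eventually positive. Moreover,
\[
R_{i,k}(t)=\max_jR_{i,j}(t)+u_i(k,x_{-i}(t))-\max_ju_i(j,x_{-i}(t)),
\]
and the first term tends to zero almost surely. So the regrets for $k\notin S_i$ are eventually negative, while $\limsup|R_{i,k}(t)|\le C\eps$ for $k\in S_i$.

Fix a period $t_0$ and a history at which both players have positive regrets, all of them for actions in the supports. The cumulative regrets on $S$ can be coupled with the regret chain so that they agree until some other regret becomes positive. By \eqref{linear}, for small $\eps$ the probability is zero that they agree forever and the beliefs eventually stay in $U$. A countable union over $t_0$ and histories proves the first assertion. The second follows from Theorem A, since there are finitely many regular equilibria.
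\end{proof}

\subsection{Proof of Proposition \ref{p:inner}}

Fix $M$ and consider the open set
\[
O=\{y\in\R^{2m}:\ |y|>M\max(c(y),1)\}.
\]
For large $\rho$, put $h=1/\rho$ and $\beta=1-h^2$. Let $\tau$ be the first time at which $hX(t)\in O$, and let $\pi=\E[\beta^\tau]$. Our aim is to prove:
\begin{equation}\label{goal}
\begin{gathered}
\text{there is $\eps>0$ such that, from every initial state,}\\
\text{$\pi>\eps$ for all sufficiently large $\rho$.}
\end{gathered}
\end{equation}

This implies the proposition. Indeed, \eqref{goal} gives $\Pr[\tau\le\rho^3]\ge\eps/2$ for large $\rho$. So, with probability at least $\eps/2$, we have $\tau\le\rho^3$ for infinitely many integers $\rho$. At these times $|X|>M\max(c(X),\rho)$. By the Markov property, the event in Proposition \ref{p:inner} has conditional probability at least $\eps/2$ after every finite history. By L\'evy's zero--one law, it has probability one.

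In what follows $\rho$ is large. How large may depend on the initial state, but constants do not depend on $\rho$.

\subsubsection*{Both players' regrets reach order $\rho$}

\begin{lem}\label{l:growth}
For $1\le\lambda\le\rho$, the expected exit time of the chain from $\{c_i\le\lambda,\ |y|\le2M\rho\}$ is at most $C\rho\lambda$.
\end{lem}

\begin{proof}
In this proof $y$, $c$, $p$ and $q$ denote player $i$'s regret vector, its norm $c_i$, her exponent and her mixed action. Primes denote values after one step. Since $c,c'\ge1$ and steps are bounded, $c'/c$ is bounded above and below.

Put $n=[y]_+/c$. Summing the inequality
\[
\tfrac1p(t^p-s^p)-s^{p-1}(t-s)\ge\gamma\max(s,t)^{p-2}(t-s)^2\qquad(s,t\ge0)
\]
over $(s,t)=(n_k,n_k')$ gives
\begin{equation}\label{breg}
c'-c-\nabla c\cdot(y'-y)\ \ge\ c'\Big(1-\sum_kn_k^{p-1}n_k'\Big)\ \ge\ \gamma c\sum_k\max(n_k,n_k')^{p-2}(n_k-n_k')^2.
\end{equation}

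Condition on the opponent's action $l$. Let $j$ maximize $y_j$, and let $\hat y$ be the value of $y'$ when $j$ is drawn. Put
\[
I=\{k:[\hat y_k]_+\ne[y_k]_+\},\qquad \alpha=\sum_{k\in I}\big(\max(y_k,\hat y_k)/c\big)^{p-2}.
\]
Action $j$ is drawn with probability at least $1/m$. In that case $y_j'=y_j$, and $n_j,n_j'\ge\gamma$. By integrality, $n_k/n_j$ then changes by at least $1/c$ for each $k\in I$, so $|n_k-n_k'|+|n_j-n_j'|\ge\gamma/c$. By \eqref{breg} and Lemma \ref{l:inv}(ii),
\[
\E[c'-c\mid l]\ge\gamma\alpha/c.
\]

Next we bound the change in $q$. If the action $k$ drawn satisfies $u_i(k,l)=u_i(j,l)$, then $y'=\hat y$ and $|q'-q|\le C\alpha/c$. Any other action $k$ with $q_k>0$ belongs to $I$. It therefore has probability $q_k\le C\alpha$, and it gives $|q'-q|\le C/c$. Writing $D=\E[c'-c]$, we obtain $\E|q'-q|\le CD$.

Finally, if $q$ is close enough to $x_i^*$, then $y_k\ge\gamma c$ for all $k$. By regularity $u_i(\cdot,l)$ is not constant on $S_i$, so $\alpha\ge\gamma$ for every $l$. Since $c\le\rho$, it follows that $\rho D+|q-x_i^*|^2\ge\gamma$ for every $q$.

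Consider $H=C_1\rho c+(q-x_i^*)\cdot\xi_i(X)$. Before the exit time $|\xi_i(X')|\le C\rho$, so by \eqref{coord} the expected increment of $H$ is at least
\[
C_1\rho D+|q-x_i^*|^2-C\rho D.
\]
This is at least $\gamma$ if $C_1$ is large enough. Up to and including the exit time, $|H|\le C\rho\lambda$. Optional stopping completes the proof.
\end{proof}

We now work on the grid $h(X(0)+\Lambda)$. The symbol $\int F$ stands for $h^d\sum F(y)$, summed over the grid. For a fixed bounded set $N$ we have $\int_N1\le C$. Define
\[
G(y)=\sum_{t\ge0}\beta^t\Pr[hX(t)=y,\ t<\tau],\qquad f=h^{2-d}G/W,
\]
with $f=0$ outside $\Omega$. Then $f=0$ on $O$, and $\int Wf\le1$.

\begin{lem}\label{l:mass}
There are a compact set $Q\subset\Omega$ and a constant $\pi_0>0$ such that $\pi\le\pi_0$ implies $\int_Qf\ge\gamma$.
\end{lem}

\begin{proof}
Take $Q=\{y\notin O:\delta/2\le c_1(y),c_2(y)\le3\}$, with $\delta$ small. We follow the chain through three stages, stopping if $\tau$ is reached.

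First, wait until $c>\rho$, say $c_1>\rho$. By Lemma \ref{l:growth}, the expected wait is at most $C\rho^2$.

Second, wait until the chain is outside $\{c_2\le\delta\rho,\ |y|\le2M\rho\}$. By Lemmas \ref{l:growth} and \ref{l:slow}, with probability tending to one as $\delta\to0$, this takes at most $\sqrt\delta\rho^2$ periods and $c_1$ stays in $[\rho/2,2\rho]$. In that case, unless $\tau$ has been reached, we now have $\delta\rho<c_2\le2\rho$.

Third, run $\lceil\delta^3\rho^2\rceil$ more periods. By Lemma \ref{l:slow}, with probability tending to one as $\delta\to0$, neither $c_i$ moves by more than $\delta\rho/2$.

Thus we can fix $\delta$ and $C_2$ so that, with probability at least $3/4$, either $\tau\le C_2\rho^2$, or $hX$ spends at least $\delta^3\rho^2$ periods in $Q$ before $\min(\tau,C_2\rho^2)$. The first event has probability at most $e^{2C_2}\pi$, which is below $1/4$ if $\pi_0$ is small. Hence $\int_QWf=h^2\sum_QG\ge\gamma$, and $W$ is bounded on $Q$.
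\end{proof}

The grid lies within distance $h|X(0)|$ of $V$. So any fixed open cover of $Q\cap V$ covers all grid points of $Q$ once $h$ is small. We will use this twice.

\subsubsection*{An energy inequality}

Write
\[
\partial_aF(y)=F(y-hr_a)-F(y),\qquad LF=\sum_a\omega_a\partial_aF,
\]
\[
L^*F(y)=\sum_a\omega_a(y)\big(F(y+hr_a)-F(y)\big).
\]
Lemma \ref{l:inv}(i) gives $\int\theta\,LF=\int F\,L^*\theta$ whenever the sums involved are finite.

Let $\kappa(y)=\E[\beta^\tau;\ hX(\tau)=y]$. Decomposing according to the last step and using Lemma \ref{l:inv}(i), we find that for $y\ne hX(0)$
\[
G(y)+\kappa(y)=\beta h^{d-2}\sum_a\omega_a(y)f(y-hr_a).
\]
Equivalently,
\begin{equation}\label{green}
h^{-2}Lf=\beta^{-1}\big(Wf+h^{-d}\kappa\big),\qquad\text{where }\int h^{-d}\kappa=\pi.
\end{equation}

For a smooth increasing concave function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, put
\[
\mathcal E_\Psi=\sum_a\omega_a\big[\Psi'(f)\partial_af-\partial_a\Psi(f)\big]=\Psi'(f)Lf-L\Psi(f).
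\]
Each term of the sum is nonnegative.

\begin{lem}\label{l:energy}
For every compact $N\subset\Omega$ there is a compact $N'\subset\Omega$ such that, for all such $\Psi$,
\[
h^{-2}\int_N\mathcal E_\Psi\le C\int_{N'}\Psi(f)+C\Psi'(0)\pi.
\]
\end{lem}

\begin{proof}
Take $\varphi=\chi(c_1,c_2)$, where $\chi:(0,\infty)^2\to[0,1]$ is smooth with compact support, such that $\varphi=1$ on $N$. The gradient of $\varphi$ is Lipschitz, and $b\cdot\nabla\varphi=0$ by Lemma \ref{l:inv}(ii). Hence $|L^*\varphi|\le Ch^2$.

Let $N'$ consist of the points outside $O$ that lie within a small fixed distance of the support of $\varphi$. This is a compact subset of $\Omega$, and it excludes $hX(0)$ for small $h$. Since $\Psi(f)=0$ on $O$, we may sum by parts:
\[
\int\varphi\,\mathcal E_\Psi=\int\varphi\,\Psi'(f)Lf-\int_{N'}\Psi(f)L^*\varphi.
\]
Now use \eqref{green}, together with $f\Psi'(f)\le\Psi(f)$ and $\Psi'(f)\le\Psi'(0)$.
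\end{proof}

We first apply this to $\Psi(s)=s/(s+K)$, where $K\ge1$. Put $v=\Psi(f)$. Since
\[
\Psi'(s)(t-s)-\Psi(t)+\Psi(s)=\frac{K(t-s)^2}{(s+K)^2(t+K)}\ge(\Psi(t)-\Psi(s))^2,
\]
we have $\sum_a\omega_a(\partial_av)^2\le\mathcal E_\Psi$. Also $v\le f/K$ and $|Lv|\le|Lf|/K+\mathcal E_\Psi$. So for every compact $N\subset\Omega$,
\begin{equation}\label{vbounds}
\int_Nv\ +\ h^{-2}\int_N\sum_a\omega_a(\partial_av)^2\ +\ h^{-2}\int_N|Lv|\ \le\ \frac CK,
\end{equation}
with $C$ independent of $K$.

\subsubsection*{The occupation measure does not concentrate}

Inequality \eqref{vbounds} controls $v$ in the direction $r_a$ only where $\omega_a>0$. The next lemma carries this control along the flow.

\begin{lem}\label{l:shift}
Every $y^*\in V\cap\Omega$ has a neighborhood $U$ in $\R^{2m}$, a set $J\subset S$ with $\{r_a:a\in J\}$ spanning $V$, and constants $C,\delta_0>0$ with the following property. If $a\in J$, $h\le\delta\le\delta_0$, and $e=khr_a$ for an integer $0\le k\le\delta/h$, then for all $K\ge1$
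\[
\int_U\big(v(\cdot+e)-v\big)^2\le C\sqrt\delta/K.
\]
\end{lem}

\begin{proof}
Let $J$ be the set of profiles $a$ such that the backward orbit of $y^*$ meets $O\cup\{\omega_a>0\}$. If this orbit meets $O$, then $J=S$. Otherwise it is bounded, because $c$ is constant along it. Nondegeneracy, applied to its $\alpha$-limit set, then shows that $\{r_a:a\in J\}$ spans $V$.

Fix $a\in J$ and $s_0\ge0$ with $\Phi_{-s_0}(y^*)\in O\cup\{\omega_a>0\}$. Choose a smooth $\chi_1\ge0$ equal to one near $y^*$. Take its support so small that $\chi_0=\chi_1\circ\Phi_{s_0}$ has compact support in $O\cap\Omega$ or in $\{\omega_a>0\}$. The function
\[
\theta_0(y)=\int_0^{s_0}\chi_1(\Phi_s(y))\,ds
\]
(an ordinary integral) is nonnegative, Lipschitz and compactly supported in $\Omega$. It satisfies $b\cdot\nabla\theta_0=\chi_0-\chi_1$ almost everywhere. Let $\theta\ge0$ be its mollification at scale $\sqrt\delta$. Since $b$, $\chi_0$ and $\chi_1$ are Lipschitz,
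\begin{equation}\label{theta}
|\theta|+|\nabla\theta|\le C,\qquad |\nabla^2\theta|\le C/\sqrt\delta,\qquad |b\cdot\nabla\theta-\chi_0+\chi_1|\le C\sqrt\delta.
\end{equation}
For small $\delta_0$, all points that occur below lie in one fixed compact set $N\subset\Omega$.

Put $w=v(\cdot+e)-v$. By \eqref{vbounds} and $0\le v\le1$, the integral of $w^2$ over the points that occur is at most $C/K$. Define $\hat L$ and $\hat L^*$ like $L$ and $L^*$, with the weights
\[
\hat\omega_{a'}(y)=\min\{\omega_{a'}(y),\omega_{a'}(y+e)\}.
\]
These weights are still invariant under translation along $r_{a'}$, so $\hat L$ and $\hat L^*$ are adjoint. We have
\begin{align*}
\hat Lw(y)={}&Lv(y+e)-\sum_{a'}\big(\omega_{a'}(y+e)-\hat\omega_{a'}(y)\big)\partial_{a'}v(y+e)\\
&-Lv(y)+\sum_{a'}\big(\omega_{a'}(y)-\hat\omega_{a'}(y)\big)\partial_{a'}v(y).
\end{align*}
For $z=y$ and for $z=y+e$,
\[
0\le\omega_{a'}(z)-\hat\omega_{a'}(y)\le\min\{\omega_{a'}(z),C\delta\}\le C\sqrt{\delta\,\omega_{a'}(z)}.
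\]
Using $|w|\le1$, the Cauchy--Schwarz inequality and \eqref{vbounds}, we get
\[
\int\theta\,|w|\,|\hat Lw|\le C(h^2+h\sqrt\delta)/K\le Ch\sqrt\delta/K.
\]
By convexity, $\hat L(w^2)\ge2w\hat Lw$. Therefore
\[
h^{-1}\int w^2\,\hat L^*\theta\ge-C\sqrt\delta/K.
\]
Taylor's formula, \eqref{theta} and $h\le\delta$ give $|h^{-1}\hat L^*\theta-\chi_0+\chi_1|\le C\sqrt\delta$. It follows that
\[
\int\chi_1w^2\le\int\chi_0w^2+C\sqrt\delta/K.
\]

If $\chi_0$ is supported in $O$, then $w=0$ on its support for small $\delta_0$. Otherwise $\omega_a\ge\gamma$ on that support, hence also on its translates along $r_a$. Writing $w$ as a sum of $k$ differences along $r_a$, we obtain
\[
\int\chi_0w^2\le Ck^2\int_N\omega_a(\partial_av)^2\le C\delta^2/K.
\]
It remains to choose $U$ so that $\chi_1=1$ on $U$ for each $a\in J$.
\end{proof}

\begin{lem}\label{l:spread}
If $\pi\le\pi_0$, then $\int_Q\mathbf 1_{\{f\ge\gamma\}}\ge\gamma$ for some constant $\gamma>0$.
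\end{lem}

\begin{proof}
Fix $y^*\in Q\cap V$ and a basis $r_{a^1},\dots,r_{a^d}$ of $V$ with each $a^j\in J$. For an integer $n\ge1$, let $\bar v(y)$ be the average of $v$ over the $n^d$ distinct grid points
\[
y+h\sum_jk_jr_{a^j},\qquad 0\le k_j<n.
\]
Suppose that $nh$ is below a small constant. On a smaller neighborhood $U'$ of $y^*$, Lemma \ref{l:shift} applied $d$ times and \eqref{vbounds} give
\[
\int_{U'}(v-\bar v)^2\le\frac{C\sqrt{nh}}K,\qquad \bar v\le\frac{C_3}{K(nh)^d}.
\]
Choose $n=\lceil(4C_3/K)^{1/d}/h\rceil$. This is allowed for all $K$ above a constant, and it gives $\bar v\le1/4$. On the other hand, $v\ge1/2$ wherever $f\ge K$.

If $n=1$, then $v=\bar v$, so $f<K$ on $U'$. If $n>1$, then $nh\le CK^{-1/d}$. In both cases
\[
\int_{U'}\mathbf 1_{\{f\ge K\}}\le CK^{-1-1/(2d)}.
\]
Cover $Q\cap V$ by finitely many sets $U'$ and sum over the levels $K,2K,4K,\dots$. This yields $\int_Qf\,\mathbf 1_{\{f\ge K\}}\le CK^{-1/(2d)}$.

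By Lemma \ref{l:mass}, $\int_Qf\ge\gamma_1$ for a constant $\gamma_1>0$. Fix $K$ so that $\{f\ge K\}$ contributes at most $\gamma_1/3$, and fix $\gamma_2>0$ so that $\{f<\gamma_2\}$ contributes at most $\gamma_1/3$. Then $\int_Q\mathbf 1_{\{f\ge\gamma_2\}}\ge\gamma_1/(3K)$.
\end{proof}

\subsubsection*{Reaching the set $O$}

A \emph{move} takes a point $y$ with $\omega_a(y)>0$ to $y+sr_a$, for some $s\in\R$. By Lemma \ref{l:inv}(i), the whole segment lies in $\Omega$ and the move can be reversed.

\begin{lem}\label{l:access}
From every point of $V\cap\Omega$, finitely many moves lead into $O$.
\end{lem}

\begin{proof}
We first show that $V\cap\Omega$ is connected and meets $O$. Averaging \eqref{coord} over the actions of one player, with weights $x_i^*$, shows that $V$ contains $\{\zeta=0\}$. The image $\zeta(V)$ is $\R^2$ unless $B_1$ and $B_2$ are proportional. In that case it is a line, whose slope is positive by Proposition \ref{p:saddle}(ii). So $V$ contains a vector $\bar y=(\alpha_1\mathbf 1,\alpha_2\mathbf 1)$ with $\alpha_1,\alpha_2>0$.

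Adding positive multiples of $\bar y$ joins each point of $V\cap\Omega$ to the convex set of strictly positive vectors in $V$. Thus $V\cap\Omega$ is connected. Now choose $y$ with $\zeta(y)=0$ and $\max_ky_{i,k}=\alpha_i$ for both $i$. As $s\uparrow1$, the point $y-s\bar y$ stays in $V\cap\Omega$ and away from the origin, while $c(y-s\bar y)\to0$. For $s$ close to one, a large multiple of it lies in $O$.

Let $Z\subset V\cap\Omega$ be the set of points from which $O$ cannot be reached. It suffices to show that $Z$ is closed and open in $V\cap\Omega$. If a sequence of moves leads from $y$ to $y'$, the same sequence leads from $y+e$ to $y'+e$ for all small $e\in V$. Hence $Z$ is closed, and $Z$ near $y$ is a translate of $Z$ near $y'$.

Let $y\in Z$. Every point $\Phi_s(y)$ is a limit of points reachable from $y$. To see this, use Euler's scheme with a small step $\eta$ of the sign of $s$. At a point $z$, make successively the displacements $\eta\,\omega_a(z)r_a$ for those $a$ with $\omega_a(z)>|\eta|^{1/2}$. For small $\eta$ these are moves, and the error per step is $O(|\eta|^{3/2})$, so the scheme converges.

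Since $O$ is open, the orbit of $y$ avoids $O$ and is therefore bounded. By nondegeneracy, the vectors $r_a$ such that $\omega_a(y')>0$ for some $y'$ reachable from $y$ span $V$. Near such a point $y'$, the set $Z$ is invariant under small translations along $r_a$. So the same holds near $y$. Hence $Z$ contains a neighborhood of $y$ in $V$.
\end{proof}

\begin{lem}\label{l:poinc}
There is a compact $N\subset\Omega$ such that every grid function $g$ vanishing on $O$ satisfies
\[
\int_Q|g|\le Ch^{-1}\int_N\sum_a\omega_a|\partial_ag|.
\]
\end{lem}

\begin{proof}
For $y^*\in Q\cap V$, take a sequence of moves from $y^*$ into $O$, and round each parameter $s$ to a multiple of $h$. From every grid point in a small neighborhood of $y^*$, the resulting path of at most $C/h$ steps $\pm hr_a$ ends in $O$. It stays in a fixed compact subset of $\Omega$, and $\omega_a\ge\gamma$ at each step in direction $\pm r_a$. Telescope $g$ along the path and sum over starting points. Each of the $C/h$ steps contributes at most $C\int_N\omega_a|\partial_ag|$. A finite cover of $Q\cap V$ completes the proof.
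\end{proof}

\begin{proof}[Proof of \eqref{goal}]
Let $0<\eps\le\min(\pi_0,1/2)$ and suppose that $\pi\le\eps$. Take $\Psi(s)=\log(1+s/\eps)$ and $g=\Psi(f)$. Since $g\le\log(1/\eps)+f$ and $\Psi'(0)\pi\le1$, Lemma \ref{l:energy} gives
\[
h^{-2}\int_N\sum_a\omega_a\,\psi(\partial_ag)\le C\log(1/\eps),\qquad\text{where }\psi(s)=e^s-1-s.
\]
For all real $s$ we have $|s|\le C(\sqrt{\psi(s)}+\psi(s))$. Lemmas \ref{l:spread} and \ref{l:poinc} and the Cauchy--Schwarz inequality now yield
\[
\gamma\log(1+\gamma/\eps)\le\int_Qg\le C\sqrt{\log(1/\eps)}+Ch\log(1/\eps).
\]
The constants depend neither on $\eps$ nor on the initial state. Fix $\eps$ so small that the left-hand side exceeds $C\sqrt{\log(1/\eps)}+1$. The inequality then fails for all small $h$, so $\pi>\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{p:gen}}

Let $\mathcal K\subset V\cap\Omega$ be nonempty, compact and invariant. It carries a $\Phi$-invariant probability measure $\nu$, and the $\nu$-mean of $b$ is zero. Let $z\in\Delta(S)$ be proportional to the $\nu$-mean of $(\omega_a)_{a\in S}$. Then $\sum_az_ar_a=0$. Regard $B_i$ as a linear form on $\Xi_1\otimes\Xi_2$, the space of matrices with zero marginals. By \eqref{coord},
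\begin{equation}\label{zero}
z\text{ has marginals }x_1^*,x_2^*,\qquad B_i(z-x_1^*\otimes x_2^*)=0\quad(i=1,2).
\end{equation}
It suffices to show that $\{r_a:a\in J\}$ spans $V$, where $J$ is the support of $z$.

If $m=2$, then $\Xi_1\otimes\Xi_2$ has dimension one. So \eqref{zero} gives $z=x_1^*\otimes x_2^*$, and $J=S$.

Let $m\ge3$. The payoffs on $S$ can be written uniquely as
\[
u_i(a)=B_i(a_1-x_1^*,a_2-x_2^*)+e_i(a_{-i}),
\]
so $(x^*,B_1,B_2,e_1,e_2)$ are smooth coordinates for them. For almost every $x^*$, no nonempty proper subset of $S_1$ has the same mass as a subset of $S_2$. Then $J$, viewed as a bipartite graph on $S_1\sqcup S_2$, is connected. Consequently the vectors $\xi(r_a)$, $a\in J$, span $\Xi_1\times\Xi_2$. Moreover, the space $Z_J$ of matrices with zero marginals and support in $J$ has dimension $|J|-2m+1$.

If $\dim Z_J\ge2$, almost every pair $(B_1,B_2)$ maps $Z_J$ onto $\R^2$. By \eqref{coord}, the vectors $r_a$, $a\in J$, then span $\R^{2m}$.

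If $\dim Z_J\le1$, then $|J|\le2m<m^2$. As $z$ ranges over the matrices with support in $J$ and marginals $x^*$, the difference $z-x_1^*\otimes x_2^*$ ranges over a point or a line that avoids zero. Almost every pair $(B_1,B_2)$ has no common zero on that set, so \eqref{zero} cannot hold.

There are finitely many pairs $(S,J)$. The excluded games, together with those having an irregular equilibrium, form a semialgebraic null set that does not depend on $p_1,p_2$. Such a set lies in a proper algebraic subset. \qed

\subsection{Shapley's game}

The uniform equilibrium $x^*$ is regular, since both payoff matrices are permutation matrices.

\begin{lem}\label{l:snd}
The equilibrium is nondegenerate.
\end{lem}

\begin{proof}
We may assume that $\mathcal K$ is minimal. Take $z$ and $J$ as in Appendix A.3. Since $\nu$ has full support in $\mathcal K$, the set $J$ consists of exactly those $a$ for which $\omega_a$ is positive somewhere on $\mathcal K$. By \eqref{zero}, each of $a_1$, $a_2$ and $a_2-a_1$ is uniform under $z$. Fourier expansion on $(\Z/3\Z)^2$ then shows that $z_a$ depends only on $a_1+a_2$.

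Suppose that $J\ne S$. Then $J$ contains no $2\times2$ block, since $a_1+a_2$ takes all three values on such a block. It does contain $(k,k)$ and $(k+1,k-1)$ for some $k$.

At a point of $\mathcal K$ with $\omega_{(k,k)}>0$, one player therefore has positive regret only for $k$. That regret has derivative zero along the flow. Her opponent's regret for $k$ has nonpositive derivative, because $k$ earns the minimal payoff against $k$. So $\omega_{(k,k)}$ is nonincreasing along orbits in $\mathcal K$. By minimality it is a positive constant on $\mathcal K$. At a point where also $\omega_{(k+1,k-1)}>0$, the weights are positive on a $2\times2$ block, a contradiction.
\end{proof}

To study \eqref{tan}, label the six actions by $j\in\Z/6\Z$. The parity of $j$ gives the player, and $j$ modulo $3$ gives the action. Put $n_j(t)=\xi_j(t)+t/3$ and $s_j=\dot n_j\ge0$. The speeds $s_j$ sum to one in each parity class. Let
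\[
d_j=\max(n_j,n_{j+2},n_{j+4})-n_j,\qquad I=\{j:d_j=0\}.
\]
The best-reply condition says that $s_j>0$ only if $j+1\in I$. At almost every time, members of $I$ with the same parity have equal speeds. The system is symmetric under $j\mapsto j+1$. Define
\[
D=\sum_jd_j,\qquad F=\max(d_0,d_2,d_4)+\max(d_1,d_3,d_5).
\]
Both are positively homogeneous functions of $\xi$ that vanish only at zero. Call a time \emph{cyclic} if $I=\{j,j+1\}$ for some $j$. Part (i) of the next lemma describes Shapley's cycle \cite{Shapley}.

\begin{lem}\label{l:scycle}
(i) After a cyclic time, $\dot D=1$ forever.

(ii) On an interval without cyclic times, $F$ is nonincreasing.

(iii) The equilibrium is a saddle.
\end{lem}

\begin{proof}
(i) While $I=\{0,1\}$ we have $s_0=s_5=1$. So $d_2$ and $d_4$ increase at rate one, $d_3$ is constant, and $d_5$ decreases at rate one. When $d_5$ reaches zero, $0$ is still the only even member of $I$. Hence $s_5=1$ continues, and $I$ becomes $\{5,0\}$. After relabeling, a complete phase transforms $(d_2,d_3,d_4,d_5)$ by
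\begin{equation}\label{phase}
(0,\alpha,\alpha',\ell)\mapsto(0,\ell,\alpha,\alpha'+\ell),
\end{equation}
where $\ell$ is its duration. Durations increase, so the phases fill all later time. In each of them $\dot D=1$.

(ii) Up to symmetry, at almost every noncyclic time one of the following holds.
\begin{itemize}
\item $I$ contains a whole parity class. Its speeds are all $1/3$, so $I$ contains all six labels and $F=0$. At almost every such time, $\dot F=0$.
\item $I=\{0,3\}$. Then $s_2=s_5=1$, so $\dot F\le0$ and $\dot D=-2$.
\item The even members of $I$ are $0$ and $2$, and $s_0=s_2>0$. Then $I=\{0,1,2,3\}$. This forces $s_4=s_3=s_1=0$, $s_5=1$ and $s_0=s_2=1/2$. So $\dot F=-1/2$.
\item The even members of $I$ are $0$ and $2$, and $s_4=1$. Then $5\in I$ and $\dot F\le s_5-1\le0$. If $\dot F=0$, then $s_5=1$ and $I=\{5,0,2\}$.
\end{itemize}

(iii) By (i), a bounded solution on $\R$ has no cyclic time. If it is nonzero, then by (ii) a limit of its backward time shifts is a bounded solution on $\R$ with $F$ constant and positive. Consider this solution.

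Suppose that $I=\{5,0,2\}$ at some time, up to symmetry. As long as $d_1,d_3,d_4>0$, we have $s_4=1$ and $I$ does not change. Since $F$ is constant, also $s_5=1$. So $d_1$ and $d_3$ increase until $d_4$ reaches zero. Immediately afterwards $I=\{4,5\}$, which is impossible. Thus the second case in the list holds almost everywhere. But $\dot D=-2$ contradicts boundedness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:shapley}]
By Theorem \ref{main} and Lemmas \ref{l:snd} and \ref{l:scycle}, the limit set $\mathcal L$ is almost surely an ICT set other than $\{x^*\}$. It is stated without proof in \cite{VZ} that the only such set is the polygon, so we include an argument.

Let $x(t)$, $t>0$, be a solution of CFP in $\mathcal L$. Then $\xi(t)=t(x(t)-x^*)$ tends to zero as $t\to0$. Let $t_0\in[0,\infty]$ be the infimum of its cyclic times. By Lemma \ref{l:scycle}, $\xi=0$ up to $t_0$, and
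\[
D(x(t)-x^*)=[1-t_0/t]_+.
\]
Since $\mathcal L\ne\{x^*\}$, the compact set $\mathcal L_1=\{x\in\mathcal L:D(x-x^*)=1\}$ is nonempty. By the formula, it is invariant and uniformly attracts its relative neighborhood $\{x\in\mathcal L:D(x-x^*)>1/2\}$. As $\mathcal L$ has no proper attractor, $\mathcal L=\mathcal L_1$.

So every solution in $\mathcal L$ has $t_0=0$. No phase can start at $\xi=0$, so its phases are indexed by $\Z$. They give a positive two-sided orbit of the linear map on $(\alpha,\alpha',\ell)$ in \eqref{phase}. The matrix of this map is primitive. By the Perron--Frobenius theorem, the orbit lies on its positive eigenray. This determines a single closed orbit of CFP, the Shapley polygon, and $\mathcal L$ equals it.

On the polygon, the best-reply payoffs sum to
\[
\max_kx_{1,k}+\max_kx_{2,k}=\big(D(x-x^*)+2\big)/3=1.
\]
Since both maximal regrets tend to zero, the sum of the average payoffs tends to one.
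\end{proof}

\end{document}
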